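# On Describing the Semidefinite Cone by Globally Concave Constraints That Are Analytic off the Singular Boundary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vanderbei and Benson showed that the $n$ pivots of an $LDL^T$ factorization are concave and smooth on the positive definite matrices. For $n\ge2$ the pivots do not all extend continuously to the boundary. We replace them by $n$ explicit algebraic functions that are finite and concave on *all* symmetric matrices and describe the semidefinite cone exactly. They are real analytic outside the set $\Sigma_2$ of positive semidefinite matrices of rank at most $n-2$. For any prescribed $0<\varepsilon\le1$, they can be chosen so that their logarithmic barrier, multiplied by $1+\varepsilon$, is self-concordant with parameter $(1+\varepsilon)n$. A variant that is $C^\infty$ outside $\Sigma_2$ has exactly the barrier $-\log\det$. Both constructions work for every hyperbolicity cone.

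For the semidefinite cone, these results are sharp among descriptions by finitely many finite concave functions with a Slater point. Even with auxiliary variables, nondifferentiability over $\Sigma_2$ cannot be avoided, and a self-concordant logarithmic barrier requires $n$ constraints. Without auxiliary variables, analyticity off $\Sigma_2$ rules out parameter exactly $n$. Finally, the primal-dual Newton method of nonlinear programming, started near the central path, has an $O(\sqrt n)$ iteration bound per halving of the gap bound, both with the new constraints and with the pivots.

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, and let $\mathcal S^n_+$ be its positive semidefinite cone. We study the *semidefinite program* (SDP)

$$\begin{array}{ll}\text{minimize}&\langle C,X\rangle\\ \text{subject to}&X\in X_0+L,\quad X\succeq0,\end{array}\tag{1}$$

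where $L$ is a subspace of $\mathcal S^n$. A solver for *nonlinear programs* (NLPs) expects the matrix inequality to be replaced by scalar inequalities

$$f_j(X)\ge0,\qquad j=1,\dots,m.\tag{2}$$

Ideally the $f_j$ are concave and smooth, they can be evaluated at infeasible points, and $-\sum_j\log f_j$ is a good barrier.

Vanderbei and Benson [22] asked how far an SDP can be turned into a smooth convex NLP. Their main theorem says that the pivots $d_1,\dots,d_n$ of $X=LDL^T$ are concave and twice continuously differentiable for $X\succ0$. The product of the pivots is $\det X$, so they give the standard barrier. Outside the cone they are assigned the value $-\infty$.

We extend concavity to the whole space and smoothness to the largest possible set. Section 2 defines new constraints $h_1,\dots,h_n$ and states the main result, Theorem 1, which is proved in Sections 3 and 4. The $h_j$ are concave everywhere and analytic except at positive semidefinite matrices of corank at least two. Their barrier parameter is within a factor $1+\varepsilon$ of $n$. Section 5 trades analyticity for $C^\infty$ smoothness and recovers $-\log\det$ exactly. Section 6 proves matching lower bounds for descriptions by finite concave functions with a Slater point. Section 7 bounds the number of iterations of a primal-dual NLP method started near the central path, and Section 8 compares the formulations.

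The use of pivots goes back to Fletcher [7]. It was developed in [22, 4] and by Raghunathan and Biegler [18], who gave stable derivative formulas and characterized the central path. The closest concavity results concern quotients of consecutive elementary symmetric functions (Marcus and Lopes [14]), quotients of a hyperbolic polynomial by its derivative (Bauschke, Güler, Lewis and Sendov [3]), and recently the ideal Gårding polynomials of Fang and Ma [5]. These quotients are concave on restricted domains and in general have poles elsewhere. Smoothings of the smallest eigenvalue, such as the optimal ones of Samakhoana and Grimmer [20], are globally defined but change the feasible set. Convex defining functions for domains with smooth boundary are studied in [11].

Our construction combines Gårding's theory [8] with Nuij's root-splitting operators [16]; see [13] for polynomial families built from these operators. Fawzi [6], Averkov [1] and Saunderson [21] proved that $\mathcal S^n_+$ has no lifts using certain simpler cones. Our lower bound on the number of constraints concerns a different model, but it uses a chain of faces, as does [21].

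## 2 Characterizations of Semidefiniteness

### 2.1 Pivots—No Extension Beyond the Cone

For $t\ne0$, the positive definite matrices

$$\begin{bmatrix}t^2&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}t^2&t/2\\t/2&1\end{bmatrix}$$

have second pivots $1$ and $3/4$, and they have the same limit as $t\to0$. A finite concave function on $\mathcal S^n$ is continuous. Hence $d_2$ has no finite concave extension.

### 2.2 Eigenvalues—Kinks Inside the Cone

The smallest eigenvalue is finite and concave on $\mathcal S^n$. It is not differentiable where it is a multiple eigenvalue, and this happens even at $X=I$. We will keep the idea of a smallest root, but take it from a polynomial whose nonzero roots never collide.

### 2.3 Split Roots—Analytic Convex NLP

Let $E$ be a Euclidean space. A homogeneous polynomial $p$ of degree $n$ on $E$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and $s\mapsto p(x-se)$ has only real roots for each $x\in E$. These roots $\lambda_1(x)\le\dots\le\lambda_n(x)$ are the *eigenvalues* of $x$. Put

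$$K=\{\lambda_1\ge0\},\qquad K^\circ=\{\lambda_1>0\},\qquad \Sigma_k=\{x\in K:\lambda_k(x)=0\},$$

with $\Sigma_{n+1}=\emptyset$. For SDP, take $p=\det$ and $e=I$. Then $\Sigma_k$ consists of the positive semidefinite matrices of corank at least $k$. The general case is of separate interest, since a recent preprint [17] gives hyperbolicity cones with no semidefinite lift.

We use the following facts about any hyperbolic polynomial.

- **(H1)** $\lambda_1$ is concave and positively homogeneous, and $K^\circ$ is the interior of the convex cone $K$ [8].
- **(H2)** $p$ is hyperbolic with respect to every $a\in K^\circ$, with the same cone. In particular, $p(a+ib)\ne0$ for $a\in K^\circ$ and $b\in E$ [8].
- **(H3)** The multiplicity of $0$ as a root of $s\mapsto p(x-sa)$ is the same for all $a\in K^\circ$ [19, Proposition 22].

Normalize $p(e)=1$, let $\partial$ denote differentiation in the direction $e$, and set

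$$p_j=\partial^{j-1}p,\qquad q_j=p_j/p_{j+1}\quad(1\le j\le n).$$

By Rolle's theorem, $p_1,\dots,p_n$ are hyperbolic. Their cones $K_j$ satisfy $K=K_1\subseteq\dots\subseteq K_n$, and we put $K_{n+1}=E$. Note that $q_1\cdots q_n=p/n!$ on $K^\circ$. For $\delta>0$ define

$$P_j(x,t)=(1-t\partial)(1-\delta t\partial)^{n-1}p_j(x),\qquad h_j(x)=\min\{t\in\mathbb R:P_j(x,t)=0\}.\tag{3}$$

Here $\partial$ acts on $x$ only. For SDP, the coefficients of $P_j(X,\cdot)$ are constant multiples of coefficients of the characteristic polynomial of $X$. For example, when $n=2$,

$$h_1(X)=\frac{(1+\delta)\operatorname{tr}X-\sqrt{(1-\delta)^2(\operatorname{tr}X)^2+4\delta\|X\|_F^2}}{4\delta},\qquad h_2(X)=\frac{\operatorname{tr}X}{2(1+\delta)}.$$

A convex $C^3$ function $B$ on an open convex set is *self-concordant* if it tends to $+\infty$ at the boundary and $|D^3B[u,u,u]|\le2(D^2B[u,u])^{3/2}$. It is a *self-concordant barrier with parameter $\nu$* if also $(DB[u])^2\le\nu D^2B[u,u]$.

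**Theorem 1** *Let $p$ be hyperbolic of degree $n$, let $0<\varepsilon\le1$, and put $\delta=\varepsilon/(5000n^2)$.*

1. *Each $h_j$ is finite, concave and positively homogeneous on all of $E$, and hence globally Lipschitz.*
2. *$K=\{h_1\ge0\}=\{h_1\ge0,\dots,h_n\ge0\}$. At a point of $K$ with exactly $r$ zero eigenvalues, the constraints that vanish are $h_1,\dots,h_r$.*
3. *$h_j$ is real analytic on $E\setminus\Sigma_{j+1}$. In particular, all the $h_j$ are analytic outside $\Sigma_2$.*
4. *$-(1+\varepsilon)\sum_j\log h_j$ is a self-concordant barrier on $K^\circ$ with parameter $(1+\varepsilon)n$.*

Parts 1–3 hold for every $\delta>0$.

## 3 The Concavity and Analyticity of the $h_j$'s

The following lemma is classical [16].

**Lemma 1** *Let $f$ be a nonconstant real-rooted polynomial, and let $g$ be either $f'$ or $f-cf'$ with $c\ne0$ real. Then $g$ is real-rooted. Every root of $g$ of multiplicity $k\ge2$ is a root of $f$ of multiplicity $k+1$.*

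**Proof.** Let $r_i$ be the roots of $f$. The function $f'/f=\sum_i(s-r_i)^{-1}$ is nonreal at nonreal $s$, and its derivative is negative at real $s\ne r_i$. So the roots of $g$ other than the $r_i$ are real and simple. A root of $f$ of multiplicity $m$ has multiplicity exactly $m-1$ in $g$. ∎

**Proof of Theorem 1, parts 1–3.** The polynomial $P_j$ is homogeneous of degree $d=n-j+1$ on $E\times\mathbb R$, and $P_j(e,0)>0$. Moreover,

$$P_j(x+se,t)=\Big(1-t\frac{d}{ds}\Big)\Big(1-\delta t\frac{d}{ds}\Big)^{n-1}p_j(x+se).\tag{4}$$

By Lemma 1, this polynomial in $s$ is real-rooted, so $P_j$ is hyperbolic with respect to $(e,0)$. If $t\ne0$, all its roots are simple, because each of the $n$ factors lowers the multiplicity of every multiple root.

Take $x=0$ and $t=-1$ in (4). Since $p_j(se)=p_j(e)s^d$ and $d\le n$, the coefficients of $1,s,\dots,s^d$ are all positive. There is therefore no root $s\ge0$, which means that $(0,-1)$ lies in the open cone of $P_j$.

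By (H2), $P_j$ is hyperbolic with respect to $(0,-1)$. The eigenvalues of $(x,0)$ in this direction are the roots of $t\mapsto P_j(x,t)$. Thus these roots are real, and $h_j(x)$ is the smallest eigenvalue. Part 1 now follows from (H1).

The cone of $P_j$ is the same for both directions, and $P_j(x,0)=p_j(x)$. Consequently

$$\{h_j\ge0\}=K_j,\qquad\{h_j>0\}=K_j^\circ.$$

If $x\in K$ has exactly $r$ zero eigenvalues, then $p_j(x)=0$ precisely for $j\le r$. This proves part 2.

For part 3, let $t_0=h_j(x)$ and suppose that $t_0$ is a multiple root of $P_j(x,\cdot)$. Apply (H3) to $P_j$ at the point $(x,t_0)$. It shows that $s=0$ is a multiple root of $P_j(x+se,t_0)$. By the remark after (4), this forces $t_0=0$. Hence $x\in K_j$, and $0$ is a multiple root of $p_j(x-se)$.

Applying Lemma 1 $j-1$ times, we find that $0$ is a root of each of $p_1(x-se),\dots,p_j(x-se)$, with multiplicity at least $j+1$ in the first. If $x$ had a negative eigenvalue, Rolle's theorem would give a negative root of each of these polynomials in turn. That contradicts $x\in K_j$. Therefore $x\in\Sigma_{j+1}$.

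Outside $\Sigma_{j+1}$, then, $h_j(x)$ is a simple root. Since $h_j$ is continuous, the analytic implicit function theorem applies. ∎

## 4 The logarithmic barrier

We first recall the standard barrier $F_0=-\log p$ [9]. For $x\in K^\circ$ and $u\in E$, (H2) gives $p(x+zu)=p(x)\prod_i(1+r_iz)$ with real $r_i$. Define

$$\|u\|_x^2=D^2F_0(x)[u,u]=\sum_ir_i^2.$$

Then $|D^3F_0(x)[u,u,u]|\le2\|u\|_x^3$, and $x+zu\in K^\circ$ for real $z$ with $|z|\,\|u\|_x<1$.

The next lemma compares $h_j$ with $q_j$ on a complex disc, uniformly up to the boundary of $K$.

**Lemma 2** *Let $\delta$ be as in Theorem 1, let $x\in K^\circ$, and let $\|u\|_x\le1$. The function*

$$\tau_j(z)=h_j(x+zu)/q_j(x+zu)$$

*extends holomorphically from real $z$ to the disc $|z|<\sqrt3/2$, and there $|\tau_j(z)-1|\le\varepsilon/(200n)$.*

**Proof.** Fix $z$ in the disc and put $v=x+zu$. For $\omega=e^{\pm i\pi/6}$, the real part of $\omega v$ is

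$$\tfrac{\sqrt3}{2}x+\operatorname{Re}(\omega z)u\in K^\circ\subseteq K_j^\circ.$$

If $\operatorname{Re}(\omega s)\le0$, the real part of $\omega(v-se)$ also lies in $K_j^\circ$, so $p_j(v-se)\ne0$ by (H2). The roots $s_1,\dots,s_d$ of $p_j(v-se)$ therefore satisfy $\operatorname{Re}(\omega s_i)>0$ for both choices of $\omega$. They are thus nonzero, with $|\arg s_i|<\pi/3$. It follows that

$$\sum_i|s_i|^{-1}\le2\Big|\sum_is_i^{-1}\Big|.$$

From $p_j(v+se)=p_j(v)\prod_i(1+s/s_i)$ we get

$$\frac1{q_j(v)}=\sum_is_i^{-1}\ne0,\qquad\Big|\frac{\partial^kp_j(v)}{p_j(v)}\Big|\le\Big(\sum_i|s_i|^{-1}\Big)^k.$$

So the numbers $b_k=q_j(v)^k\,\partial^kp_j(v)/p_j(v)$ satisfy $b_0=b_1=1$ and $|b_k|\le2^k$. Expanding (3) gives

$$\frac{P_j(v,\tau q_j(v))}{p_j(v)}=1-\tau+R(\tau),\qquad R(\tau)=\sum_{k=1}^{n-1}\binom{n-1}{k}(-\delta\tau)^k(b_k-\tau b_{k+1}).$$

For $|\tau|\le2$,

$$|R(\tau)|\le5\big((1+4\delta)^{n-1}-1\big)\le25n\delta=\frac{\varepsilon}{200n}<1.$$

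By Rouché's theorem there is exactly one root $\tau$ with $|\tau|<2$. It is simple, so it depends holomorphically on $z$, and it satisfies $|\tau-1|=|R(\tau)|\le\varepsilon/(200n)$.

For real $z$ we have $v\in K^\circ$. Then $q_j(v)>0$ and all roots of $P_j(v,\cdot)$ are positive. The root of least modulus is then the smallest root, so $\tau=h_j(v)/q_j(v)$. ∎

**Proof of Theorem 1, part 4.** Put $F=-\sum_j\log h_j$. Then

$$F=F_0+\log n!+G,\qquad G=-\sum_j\log(h_j/q_j).$$

For $\|u\|_x\le1$, Lemma 2 shows that $z\mapsto G(x+zu)$ is holomorphic on $|z|<\sqrt3/2$, with modulus at most $\varepsilon/100$. By Cauchy's estimates, its second and third derivatives at $0$ have modulus at most $\gamma=\varepsilon/10$. Scaling $u$, we obtain for all $u\in E$

$$(1-\gamma)\|u\|_x^2\le D^2F[u,u]\le(1+\gamma)\|u\|_x^2,\qquad|D^3F[u,u,u]|\le(2+\gamma)\|u\|_x^3.\tag{5}$$

Also, $F\to\infty$ at the boundary of $K$, where $h_1$ vanishes. Hence $cF$ is self-concordant whenever

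$$c\ge\frac{(1+\gamma/2)^2}{(1-\gamma)^3}.$$

The right side is convex in $\gamma$, equals $1$ at $\gamma=0$, and is less than $2$ at $\gamma=1/10$. So $c=1+10\gamma=1+\varepsilon$ is admissible.

Finally, $F(\alpha x)=F(x)-n\log\alpha$ for $\alpha>0$. Differentiation gives $D^2F[x,u]=-DF[u]$ and $D^2F[x,x]=n$. By Cauchy–Schwarz, $(DF[u])^2\le nD^2F[u,u]$, so $cF$ has parameter $cn$. ∎

## 5 Recovering the determinant exactly

The pivots multiply to $\det X$. This identity can be kept if analyticity is weakened to $C^\infty$ smoothness.

**Theorem 2** *Let $p$ be hyperbolic of degree $n$, with $p(e)=1$. There are concave functions $g_1,\dots,g_n:E\to\mathbb R$ such that $g_j$ is $C^\infty$ on $E\setminus\Sigma_{j+1}$,*

$$K=\{g_1\ge0\}=\{g_1\ge0,\dots,g_n\ge0\},\qquad\text{and}\qquad g_1\cdots g_n=p\ \text{ on }K.$$

*On $K^\circ$ they are given by $g_j=jq_j$.*

**Proof.** Fix $j$ and put $W=K_{j+1}^\circ$, with $W=E$ if $j=n$.

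*Concavity on $W$.* This step is the known concavity of quotients (compare [14, 3]). We include a proof because the domain matters. A real-rooted polynomial $f$ satisfies $(f')^2\ge ff''$, so on $W$

$$\partial q_j=1-p_jp_{j+2}/p_{j+1}^2\ge0.$$

By Lemma 1, $Q(x,t)=p_j(x)-tp_{j+1}(x)$ is hyperbolic with respect to $(e,0)$. For $x\in W$ and $s\ge0$, the sign of $Q(x+se,t)$ is that of $q_j(x+se)-t$, which is nondecreasing in $s$. Thus $(x,t)$ lies in the open cone of $Q$ exactly when $t<q_j(x)$. The strict hypograph of $q_j$ over $W$ is therefore convex, and $q_j$ is concave on $W$.

*A finite extension.* The set $V=\{x\in W:\partial q_j(x)<2\}$ is open. It contains $K\setminus\Sigma_{j+1}$, because on that set $p_{j+1}>0$ and $p_jp_{j+2}\ge0$.

For $x\in V$, let $\ell_x$ be the linear functional $Dq_j(x)$. Concavity and homogeneity give $\ell_x\ge q_j$ on $W$, with equality at $x$. In particular $\ell_x\ge0$ on $K$. Since $y-\lambda_1(y)e\in K$ and $0\le\ell_x(e)<2$, we have $\ell_x(y)\ge-2|\lambda_1(y)|$ for all $y\in E$. Hence

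$$f=\inf_{x\in V}\ell_x$$

is finite and concave on $E$, and it agrees with $q_j$ on $V$.

*Smoothing outside $K$.* We mollify $f$ with a radius that vanishes exactly on $K$, choosing the radius as in Azagra and Ferrera [2]. Write $K=\bigcap_{k\ge1}\{x:\langle a_k,x\rangle\ge0\}$ with unit vectors $a_k$. Take a convex $C^\infty$ function $\varphi:\mathbb R\to[0,\infty)$ whose zero set is $[0,\infty)$. Then

$$\theta(x)=\sum_k2^{-k}\varphi(\langle a_k,x\rangle)$$

is convex, nonnegative and $C^\infty$, with zero set $K$. Let $\rho$ be an even, compactly supported $C^\infty$ probability density on $E$, and define

$$M(x,r)=\int f(x+ry)\rho(y)\,dy,\qquad g_j(x)=jM(x,\theta(x)).$$

The function $M$ is jointly concave and even in $r$, hence nonincreasing in $r\ge0$. As $\theta$ is convex, $g_j$ is concave. Furthermore, $M$ is $C^\infty$ where $r>0$, and also near $(x,0)$ for each $x\in V$. So $g_j$ is $C^\infty$ outside $\Sigma_{j+1}$.

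On $K^\circ$ we have $g_j=jq_j>0$. Nonnegativity and the product formula extend to $K$ by continuity. Since $0<q_1\le\lambda_1$ on $K^\circ$, the function $g_1$ vanishes on the boundary of $K$. It is concave and positive at $e$, so it is negative outside $K$. ∎

## 6 Limits on any formulation

A *finite formulation* of $\mathcal S^n_+$ consists of concave functions $c_1,\dots,c_m:\mathbb R^N\to\mathbb R$ and an affine map $\pi:\mathbb R^N\to\mathcal S^n$ with two properties:

- $\mathcal D=\{z:c_i(z)\ge0\ \forall i\}$ satisfies $\pi(\mathcal D)=\mathcal S^n_+$;
- $\mathcal D^\circ=\{z:c_i(z)>0\ \forall i\}$ is nonempty (Slater's condition).

This allows auxiliary variables. It also allows linear equations, after parametrizing their solution set. The map $\pi$ is onto and hence open, so $\pi(\mathcal D^\circ)$ consists of positive definite matrices. A *logarithmic barrier* of the formulation is a function $B=-\sum_i\alpha_i\log c_i$ on $\mathcal D^\circ$ with all $\alpha_i>0$.

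We need three standard properties of a self-concordant function $B$ [15, Sections 2.1 and 2.3]. The last two assume that $B$ is a barrier with parameter $\nu$.

- **(S1)** If $D^2B(z)[u,u]<1$, then $z+u$ lies in the domain.
- **(S2)** $DB(z)[y-z]\le\nu$ for every $y$ in the closure of the domain.
- **(S3)** If $u$ is a recession direction of the domain, then $(D^2B(z)[u,u])^{1/2}\le-DB(z)[u]$.

**Theorem 3** *Consider a finite formulation of $\mathcal S^n_+$, $n\ge2$. Let $z\in\mathcal D$, and let $r$ be the corank of $X=\pi(z)$.*

1. *If $r\ge2$, some constraint that is active at $z$ is not differentiable at $z$.*
2. *If the formulation has a self-concordant logarithmic barrier, at least $r$ constraints are active at $z$. In particular, $m\ge n$.*
3. *If $\pi$ is the identity and every $c_i$ is real analytic outside $\Sigma_2$, then no logarithmic barrier of the formulation is a self-concordant barrier with parameter $\nu\le n$.*

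**Proof.** *Part 1.* Suppose all active constraints are differentiable at $z$. By the Karush–Kuhn–Tucker theorem under Slater's condition, the linear functionals minimized over $\mathcal D$ at $z$ form the cone generated by the active gradients. This cone is polyhedral. So is its linear preimage, the set of $Z\in\mathcal S^n$ for which $\langle Z,\pi(\cdot)\rangle$ is minimized over $\mathcal D$ at $z$. But that set is $\{Z\succeq0:\langle Z,X\rangle=0\}$, a copy of $\mathcal S^r_+$, which has infinitely many extreme rays.

*Part 2.* Assume $r\ge1$, and let $v_1,\dots,v_r$ be an orthonormal basis of $\ker X$. Put $z_0=z$. For $1\le k<r$, choose $z_k\in\mathcal D$ with $\pi(z_k)=X+v_kv_k^T$. Choose $z_r\in\mathcal D^\circ$. With $a=1/(2r)$, consider the points

$$z(s)=z_0+\sum_{k=1}^rs_k(z_k-z_0)\in\mathcal D^\circ,\qquad a\ge s_1\ge\dots\ge s_r>0,$$

and put $s_0=1$. Let $T_k$ be the convex hull of $z_0,\dots,z_k$. Let $k(i)$ be the least $k$ such that $c_i$ is not identically zero on $T_k$. Thus $k(i)\ge1$ exactly when $c_i$ is active at $z$. We claim that there is a constant $A$, independent of $s$, with

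$$A^{-1}s_{k(i)}\le c_i(z(s))\le As_{k(i)}.\tag{6}$$

Write $k=k(i)$. The upper bound is clear for $k=0$. For $k\ge1$, the point $z(s)$ is within distance $O(s_k)$ of $T_{k-1}$, where $c_i$ vanishes. Since $c_i$ is finite and concave, it is Lipschitz on $T_r$, and the upper bound follows.

For the lower bound, fix $y\in T_k$ with $c_i(y)>0$. Each of $z_0,\dots,z_k$ has weight at least $s_k/2$ in $z(s)$. Hence $z(s)=(s_k/2)y+(1-s_k/2)y'$ for some $y'\in T_r$, and $c_i(z(s))\ge s_kc_i(y)/2$. This proves (6).

Suppose fewer than $r$ constraints are active. Then some $k\in\{1,\dots,r\}$ differs from every $k(i)$. Fix $0<\sigma<a$, and set $s_l=a$ for $1\le l<k$, $s_k=t$, and $s_l=\sigma$ for $l>k$. Put $\phi(t)=B(z(s))$. By (6), the oscillation of $\phi$ on $[\sigma,a]$ is at most a constant $\Omega$ independent of $\sigma$.

Let $\beta=v_k^T\pi(z_r)v_k>0$. For all real $t$,

$$v_k^T\pi(z(s))v_k=\begin{cases}t+\beta\sigma,&k<r,\\ \beta t,&k=r.\end{cases}$$

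In both cases the point with $t=-\beta\sigma$ is outside $\mathcal D^\circ$. By (S1), for $t\in[\sigma,a]$,

$$\phi''(t)\ge(t+\beta\sigma)^{-2}\ge(1+\beta)^{-2}t^{-2}.$$

So $\phi(t)+(1+\beta)^{-2}\log t$ is convex on $[\sigma,a]$. Its midpoint inequality gives

$$(1+\beta)^{-2}\log\frac{\sigma+a}{2\sqrt{\sigma a}}\le\Omega,$$

which fails as $\sigma\to0$. Hence at least $r$ constraints are active. Taking $z$ with $\pi(z)=0$ gives $m\ge n$.

*Part 3.* Suppose $B$ has parameter $\nu\le n$. We first examine the equality case in the usual lower bound on the parameter [15, Section 2.3]. Let $Y\succ0$ and write $Y=\sum_{i=1}^nv_iv_i^T$. Each $Y-v_iv_i^T$ is singular, so (S1) and (S3) give $-DB(Y)[v_iv_i^T]\ge1$. By (S2), the sum of these $n$ numbers is $-DB(Y)[Y]\le n$. Each therefore equals $1$.

Every $v$ with $v^TY^{-1}v=1$ occurs in such a decomposition, so $\nabla B(Y)=-Y^{-1}$. Clearing denominators yields

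$$\det Y\sum_i\alpha_i\Big(\prod_{l\ne i}c_l(Y)\Big)\nabla c_i(Y)=\Big(\prod_lc_l(Y)\Big)\nabla\det Y.\tag{7}$$

The set $\Sigma_2$ is closed and semialgebraic of codimension three, so its complement is connected. By analyticity, (7) holds on the whole complement.

Substitute $Y=-SJS^T$, where $J=\operatorname{Diag}(1,\dots,1,0)$ and $\det S>0$. Such a matrix lies outside $\Sigma_2$ and has $\det Y=0$ and $\nabla\det Y\ne0$. Thus $\prod_lc_l(-SJS^T)=0$. The matrices $S$ form a connected open set, so by analyticity one factor $c_l$ vanishes for all of them.

By continuity, $c_l(-vv^T)=0$ for every $v$. By concavity, $c_l\ge0$ on $-\mathcal S^n_+$. Since $c_l\ge0$ on $\mathcal S^n_+$ as well, it is nonnegative on all of $\mathcal S^n$. A concave function bounded below on a vector space is constant. So $c_l\equiv0$, contrary to Slater's condition. ∎

**Remark.** The $h_j$ and the $g_j$ attain parts 1 and 2 at every point of the cone. Part 3 shows that Theorem 1 cannot hold with $\varepsilon=0$, and that $C^\infty$ cannot be replaced by analytic in Theorem 2.

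## 7 An interior-point method with full steps

Assume that (1) has a positive definite feasible point and a nonempty bounded optimal set. Let $f_1,\dots,f_n$ be the $h_j$ of Theorem 1, the $g_j$ of Theorem 2, or the pivots $d_j$, and put $F=-\sum_j\log f_j$. Slacks $w_j$ and scalar multipliers $y_j$ lead to the system

$$C-\sum_jy_j\nabla f_j(X)\in L^\perp,\qquad f_j(X)-w_j=0,\qquad w_jy_j=\mu,\tag{8}$$

for $X\in X_0+L$. This is the primal-dual system of [22], with the linear equations eliminated and without the splitting of free variables. In [22] the steps are shortened and the slacks are reset. We show that neither is needed near the central path.

In all three cases $F$ is strictly convex and differs from $-\log\det$ by a bounded function. So (8) has a unique solution $(\bar X,\bar w,\bar y)$ with $\bar X\succ0$ for each $\mu>0$. Define

$$\Delta_\mu(X,w,y)^2=\|X-\bar X\|_{\bar X}^2+\sum_j(w_j/\bar w_j-1)^2+\sum_j(y_j/\bar y_j-1)^2,$$

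where $\|U\|_X=\|X^{-1/2}UX^{-1/2}\|_F$ is the local norm of Section 4.

The third-derivative bound below is a compatibility condition of the kind used in [15].

**Lemma 3** *There is an absolute constant $A$ such that, for $X\succ0$ and $U\in\mathcal S^n$,*

$$\sum_j\frac{|D^kf_j(X)[U,\dots,U]|}{f_j(X)}\le A\|U\|_X^k,\qquad k=2,3.$$

**Proof.** Take $\|U\|_X=1$, and let primes denote derivatives along $X+zU$ at $z=0$. By concavity and (5),

$$F''=\sum_j(f_j'/f_j)^2+\sum_j|f_j''|/f_j\in[0.9,\,1.1].\tag{9}$$

For the families $d_j$ and $q_j$, the sum equals $1$. This settles $k=2$.

Let $f$ be $d_j$ or $q_j$. We claim that

$$\frac{f(X)}{f(X+zU)}=\sum_i\frac{\alpha_i}{1+r_iz},\qquad\alpha_i\ge0,\quad\sum_i\alpha_i=1,\quad|r_i|\le1.\tag{10}$$

For $d_j$, note that $1/d_j$ is the last diagonal entry of the inverse of the leading $j\times j$ block. Diagonalizing the blocks of $X$ and $U$ simultaneously gives (10).

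For $q_j$ we use the Helton–Vinnikov theorem [10, 12]. It says that a ternary form in $(a,b,s)$, hyperbolic with respect to $(0,0,1)$ and equal to $1$ there, is $\det(aS+bT+sI)$ for real symmetric $S$ and $T$. Applied to $p_j(aX+bU+sI)/p_j(I)$, it gives

$$1/q_j(X+zU)=\operatorname{tr}(S+zT)^{-1},$$

with $S+zT\succ0$ for $-1<z<1$. Simultaneous diagonalization again gives (10).

Put $\bar r=\sum_i\alpha_ir_i$. Expanding the reciprocal of (10), we find

$$f''/f=-2\sum_i\alpha_i(r_i-\bar r)^2,\qquad f'''/f=6\sum_i\alpha_ir_i(r_i-\bar r)^2.$$

Thus $|f'''|\le3|f''|$, and (9) settles $k=3$ for $d_j$ and for $g_j=jq_j$.

For $h_j=\tau_jq_j$, Lemma 2 and Cauchy's estimates show that $\tau_j(0)\ge1/2$ and that $\tau_j',\tau_j'',\tau_j'''$ are $O(1/n)$. By (9), $|q_j'|/q_j$ and $|q_j''|/q_j$ are at most $1$. Leibniz's rule gives $|h_j'''|/h_j\le|q_j'''|/q_j+O(1/n)$, and we sum over $j$. ∎

**Theorem 4** *Under the assumptions of this section, there are absolute constants $\beta,\kappa\in(0,1/2)$ with the following property. Suppose $X\in X_0+L$ and $\Delta_\mu(X,w,y)\le\beta$. Then $X\succ0$, $w>0$, $y>0$, and $\langle C,X\rangle$ is within $2n\mu$ of the optimal value. The Newton step for (8) with parameter $\mu'=(1-\kappa/\sqrt n)\mu$ is well defined, and the full step gives a point with $\Delta_{\mu'}\le\beta$.*

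*Hence, from such a point with parameter $\mu_0$, accuracy $\eta\le n\mu_0$ is reached in $O(\sqrt n\log(2n\mu_0/\eta))$ steps.*

**Proof.** Use coordinates $\xi=(U,a,b)\in L\times\mathbb R^n\times\mathbb R^n$ defined by

$$X=\bar X+U,\qquad w_j=\bar w_j(1+a_j),\qquad y_j=\bar y_j(1+b_j).$$

Give $L$ the norm $\|\cdot\|_{\bar X}$ and take gradients in the corresponding inner product. Then $\|\xi\|=\Delta_\mu$. Put $H_j(U)=f_j(\bar X+U)/\bar w_j$ and

$$\Phi(\xi)=\Big(\sum_j\nabla H_j(0)-\sum_j(1+b_j)\nabla H_j(U),\ \ \big(H_j(U)-1-a_j\big)_j,\ \ (a_j+b_j+a_jb_j)_j\Big).$$

After its equations are scaled, (8) with parameter $\mu'$ reads $\Phi(\xi)=\psi$. Here $\psi=-(\kappa/\sqrt n)(0,0,\mathbf 1)$ has norm $\kappa$. These affine changes do not affect Newton's method.

Let $J=DH(0)$ and $M=-\sum_j\nabla^2H_j(0)$. The equation $D\Phi(0)\xi=(r_1,r_2,r_3)$ is solved by

$$(M+J^TJ)U=r_1+J^T(r_2+r_3),\qquad a=JU-r_2,\qquad b=r_3-a.$$

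By (9), the eigenvalues of $M+J^TJ$ lie in $[0.9,1.1]$, and $\|J\|^2\le1.1$. So $\|D\Phi(0)^{-1}\|\le A_1$ for an absolute constant $A_1\ge1$.

For $\|\xi\|\le1/2$ we have $\bar X/2\preceq X\preceq3\bar X/2$, so the local norms at $X$ and $\bar X$ agree within a factor of two. Each $H_j$ is concave and positive on the open unit ball, with $H_j(0)=1$, so $1/2\le H_j(U)\le3/2$. The second derivative of $\Phi$ in a direction $(U',a',b')$, with its first component tested against $V\in L$, is

$$\Big(-2\sum_jb_j'D^2H_j[U',V]-\sum_j(1+b_j)D^3H_j[U',U',V],\ \ \big(D^2H_j[U',U']\big)_j,\ \ (2a_j'b_j')_j\Big).$$

Lemma 3 and polarization bound $\|D^2\Phi\|$ on this ball by an absolute constant $A_2\ge1$.

Set $\beta=1/(8A_1A_2)$ and $\kappa=\beta/(2A_1)$. On the ball $\|\xi\|\le\beta$ we have $\|D\Phi(\xi)^{-1}\|\le2A_1$. The map

$$\xi\mapsto\xi-D\Phi(0)^{-1}(\Phi(\xi)-\psi)$$

is $\tfrac12$-Lipschitz on that ball and sends $0$ to a point of norm at most $\beta/2$. It therefore has a fixed point $\xi^*$ in the ball. This point is the solution of (8) for $\mu'$.

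By Taylor's theorem, the Newton iterate $\xi^+$ satisfies

$$\|\xi^+-\xi^*\|\le A_1A_2\|\xi-\xi^*\|^2\le4A_1A_2\beta^2=\beta/2.$$

Since $\|\xi^*\|\le1/2$, passing to the norm centered at $\xi^*$ costs at most a factor of two. Thus $\Delta_{\mu'}\le\beta$ at the new point.

Positivity of $X$, $w$ and $y$ follows from $\beta<1$. The matrix $\bar X$ minimizes the convex Lagrangian $\langle C,\cdot\rangle-\sum_j\bar y_jf_j$ over the positive definite feasible points, which are dense in the feasible set. So $\langle C,\bar X\rangle$ exceeds the optimal value by at most $\sum_j\bar y_j\bar w_j=n\mu$. Finally, $\langle C,U\rangle=\mu\mathbf 1^TJU\le n\mu$. ∎

## 8 Comparison with Other Formulations of SDP

The table summarizes the scalar descriptions of $\mathcal S^n_+$ discussed above.

| Constraints | Finite and concave on $\mathcal S^n$ | Smoothness | Barrier parameter |
|---|---|---|---|
| pivots $d_j$ [22] | no | analytic for $X\succ0$ | $n$ |
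| quotients $q_j$ [14, 3] | no | analytic away from poles | $n$ |
| $\lambda_1$ | yes | kinks at interior points | not self-concordant |
| $h_j$ | yes | analytic off $\Sigma_2$ | $(1+\varepsilon)n$ |
| $g_j$ | yes | $C^\infty$ off $\Sigma_2$ | $n$ |

The iteration bound of Theorem 4 has the same order as that of the usual SDP methods. Its content is that the bound holds for the generic NLP step, which uses $n$ scalar multipliers and does not enforce $f_j(X)=w_j$ between iterations. It is a short-step result and does not cover arbitrary starting points.

The new constraints do not exploit sparsity as the pivots can, and we have not tested them numerically. Optimal solutions of SDPs also often lie in $\Sigma_2$. By Theorem 3, every finite formulation is nonsmooth at such solutions. Theorems 1 and 2 show that smoothness need not be lost anywhere else.
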